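# Density Estimation with Unknown Structured Convex Level Sets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

# Abstract

Transmetric density estimators obtain a convergence order that does not depend on the number of dimensions by assuming that the level sets of the density are known. We show that the level sets can be learned in polynomial time for large classes of densities, even when their centers and shapes change from level to level. The level sets may be ellipsoids, sublevel sets of sos-convex polynomials of fixed degree, or generalized Orlicz balls with known axes and bounded steepness. If the density has exponential tails and bounded one-dimensional marginals, the sample size and computing time are polynomial in the dimension and the inverse of the $L^1$ error. No smoothness is required.

For ellipsoidal level sets, exponential tails and a second order smoothness condition, a deterministic polynomial-time estimator has mean squared $L^1$ error of order $n^{-4/5}$, up to a factor polynomial in the dimension and $\log n$. The order 4/5 is optimal.

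Keywords: density estimation, transmetrics, level sets, excess mass, convergence order, computational complexity

# 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^m$, where $m\ge2$. A transmetric density estimator has the form

$$\hat f(x)=n^{-1}\sum_{i=1}^n K(d_t(x,X_i)),\tag{1}$$

where the volume of a $d_t$-ball depends only on its radius (Hovda, 2014, 2016). If the balls are shells that follow the level sets of $f$, then (1) is essentially univariate. For level sets that are known generalized balls $\sum_i|x_i-c_i|^{p_i}\le t$, Hovda (2016) derived the convergence order 4/5, leaving out the bias near the center. The question that remains is whether the level sets can be found from the data without bringing back the curse of dimensionality, in either sample size or computing time.

**Definition 1.1.** The level set of $f$ at $\lambda>0$ is $L_\lambda=\{x: f(x)\ge\lambda\}$.

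Some structure is necessary, since learning a general convex body takes $2^{\Omega(\sqrt m)}$ observations (Goyal and Rademacher, 2009). Earlier work follows two lines.

The first line assumes that all level sets are dilates of one body. Elliptical densities were treated by Liebscher (2005). For log-concave densities, Xu and Samworth (2021) gave fast estimators of order 4/5 in squared Hellinger loss when the body is known, or when it is known up to a linear map and the profile is smooth. For an unknown body their order is at best $2/(m+1)$. Polynomial-time algorithms are also known for a uniform or Gaussian law restricted to one unknown set of a special type (Anderson, Goyal and Rademacher, 2013; De, Diakonikolas and Servedio, 2015; Canonne, De and Servedio, 2020).

The second line estimates each level set separately by maximizing the excess mass (Hartigan, 1987; Müller and Sawitzki, 1991). Nolan (1991) used ellipsoids. Polonik (1995) stacked the estimated sets into a density estimator, whose order does not depend on $m$ for Vapnik–Chervonenkis classes. Here the shape may vary with the level, but a global maximum of a nonconvex criterion is needed. The closely related minimum volume ellipsoid problem is NP-hard (Bernholt, 2006).

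In this paper we show that global maximization can be avoided when the model holds. It is enough to raise the level slowly and make local improvements. To our knowledge, this gives the first polynomial-time estimators for these classes, already for ellipsoids with varying centers and axes.

The estimators are defined in section 2 and the families of level sets in section 3. The results are stated in section 4 and proved in section 5. Section 6 concludes. Computing time is counted in operations on real numbers. Table 1 lists the main symbols.

Table 1. List of important symbols

| Symbol | Explanation |
|---|---|
| $P$, $P_n$ | The measure $f\,dx$ and the empirical measure. |
| $L_\lambda$ | Level set of $f$. |
| $J_\lambda$ | Empirical excess mass. |
| $\Omega$ | Ball of radius 2 centered at the origin. |
| $\mathcal U$, $H$ | A dictionary and its metric entropy. |
| $C$, $c$, $C(d)$ | Positive constants, absolute or depending only on $d$, that may change between occurrences. |

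# 2. Definition of Sweep Estimators

**Definition 2.1.** A window is an integrable function $k:\mathbb R^m\to[0,1]$. Its excess mass at level $\lambda$ is

$$J_\lambda(k)=\int k\,dP_n-\lambda\int k\,dx .$$

**Definition 2.2.** Fix levels $0<\lambda_0<\dots<\lambda_N$ and an initial window $k_{-1}$. A sweep is a sequence of windows with $J_{\lambda_j}(k_j)\ge J_{\lambda_j}(k_{j-1})$ for $0\le j<N$. The sweep estimator is

$$\hat f=\sum_{j=0}^{N-1}(\lambda_{j+1}-\lambda_j)k_j .$$

**Lemma 2.1.** Every sweep satisfies $\int\hat f\ge J_{\lambda_0}(k_{-1})-J_{\lambda_N}(k_{N-1})$.

A sweep that starts with excess mass near one and ends near zero therefore has mass at least about one. Since

$$\|\hat f-f\|_1=2\int(\hat f-f)_++1-\int\hat f,\tag{2}$$

it remains to show that the windows do not extend beyond the true level sets.

The reason is as follows. If $L_\lambda=\{u\le0\}$, then $u(\lambda-f)\ge0$ everywhere. Deforming a window in the direction $u$ changes its population excess mass at a rate given by an integral of $u(\lambda-f)$ over its boundary. At a stationary window, this forces $f\approx\lambda$ on the boundary, and convexity of the level sets gives approximately $f\ge\lambda$ inside.

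Testing a stationary point of a smoothed loss against the true separator is an idea used by Diakonikolas, Kontonis, Tzamos and Zarifis (2020) for halfspaces. Here it is not sufficient by itself, because a stationary window can sit on a plateau and miss most of the excess mass. Lemma 2.1 excludes this along a sweep.

# 3. Families of Level Sets

**Definition 3.1.** A dictionary is a convex set $\mathcal U$ of convex, 1-Lipschitz functions $\Omega\to[-1,1]$ that contains 0 and allows linear optimization in the following sense. Given points $z_i\in\Omega$, weights with $\sum|a_i|\le1$ and $\delta>0$, one can find $u\in\mathcal U$ that maximizes $\sum a_iu(z_i)$ to within $\delta$. Finding and evaluating $u$ take time polynomial in $m$, $1/\delta$ and the number of points. We write $H(\delta)$ for the logarithm of the $\delta$-covering number of $\mathcal U$ in the supremum norm.

**Definition 3.2.** A closed convex subset $L$ of the unit ball fits $\mathcal U$ with margin $\gamma$ if it contains a ball of radius $\gamma$ and some $u\in\mathcal U$ satisfies

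$$u\le0\ \text{ on } L,\qquad u\ge\gamma\operatorname{dist}(\cdot,L)\ \text{ on }\Omega\setminus L .$$

A polynomial $p$ is sos-convex if $y^T\nabla^2p(x)y$ is a sum of squares of polynomials in $(x,y)$ (Helton and Nie, 2010). Below, $S$ runs over the sets of at most $d$ coordinates.

**Definition 3.3.** Let $d\ge2$ be even and $\rho\ge1$. A convex body with inradius $r$ is $(d,\rho)$-structured if it has one of these forms:

1. $\{p\le0\}$, where $p$ is sos-convex of degree at most $d$.
2. $\{\sum_S\varphi_S(x_S)\le1\}$, where the $\varphi_S$ are nonnegative, convex and $(\rho/r)$-Lipschitz, and the sum vanishes somewhere.
3. $\bigcap_S\{x_S\in C_S\}$, where the $C_S$ are closed convex sets.

The first form includes all ellipsoids, and all affine images of generalized balls with even exponents at most $d$. The second includes generalized Orlicz balls of bounded steepness. In particular it includes $\sum_i|(x_i-c_i)/s_i|^{p_i}\le1$ for real $p_i\in[1,\rho]$, as one sees by continuing each term linearly beyond the value 1. It also allows an unknown partition of the coordinates into blocks of size at most $d$. The third form includes boxes.

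**Lemma 3.1.** There is a dictionary with $H(\delta)\le(m/\delta)^{C(d)}$ for $\delta\le1$, such that every $(d,\rho)$-structured subset of the unit ball with inradius $r$ fits it with margin $(r/(m\rho))^{C(d)}$.

The next lemma is used for unbounded supports.

**Lemma 3.2.** Suppose that $f$ has convex level sets and $\mathbb E e^{|X_1|/\rho}\le2$. If $\int\min(f,t)=\delta>0$, then $|x|\le10m\rho\log(5/\delta)$ for all $x\in L_t$.

# 4. Discussion of Error and Computing Time

## 4.1 General Dictionaries

**Theorem 4.1.** Let $\mathcal U$ be a dictionary, let $\varepsilon,\gamma\in(0,1/2)$ and put $M=m/(\gamma\varepsilon)$. There is a randomized algorithm, running in time polynomial in $n$, with the following property for all $n\ge M^C(1+H(M^{-C}))$.

Suppose that $f$ vanishes outside the unit ball, and that every level set with $P(L_\lambda)\ge\varepsilon$ fits $\mathcal U$ with margin $\gamma$. Let the observations be drawn independently from a law within total variation distance $M^{-C}$ of $P$. Then the algorithm returns $\hat f$ with $\|\hat f-f\|_1\le16\varepsilon$, with probability at least $1-\varepsilon$.

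**Corollary 4.1.** Suppose that $\mathbb Ee^{|X_1|/\rho}\le2$, that the marginal densities of $f$ in all directions are bounded by $\rho$, and that every level set of positive volume is $(d,\rho)$-structured. Given $d$, $\rho$ and $\varepsilon\in(0,1/2)$, one can estimate $f$ with $L^1$ error at most $\varepsilon$, with probability at least $1-\varepsilon$, using $(m\rho/\varepsilon)^{C(d)}$ observations and operations.

The convergence order is thus bounded below by a constant that does not depend on $m$. No relation between different level sets is assumed, and $f$ may be discontinuous.

## 4.2 The Order 4/5 for Ellipsoidal Level Sets

For $\rho\ge1$, let $\mathcal E(m,\rho)$ be the class of $C^2$ densities whose level sets of positive volume are ellipsoids, and which satisfy

$$\mathbb Ee^{|X_1|/\rho}\le2,\qquad |\nabla f(x)|+\|\nabla^2f(x)\|_{op}\le\rho(1+|x|^2)f(x).\tag{3}$$

The centers, axes and eccentricities are unknown functions of the level. For suitable $\rho$, examples are the normal densities and the skew hyperbolic densities proportional to $\exp(b\cdot x-\sqrt{1+x^T\Sigma x})$, whose level sets have moving centers.

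**Theorem 4.2.** For $n\ge32$ there is a deterministic estimator, depending on $\rho$ and computable in time polynomial in $n$, $m$ and $\rho$, such that

$$\sup_{f\in\mathcal E(m,\rho)}\mathbb E\|\hat f-f\|_1^2\le(m\rho\log n)^C\,n^{-4/5}.$$

If $\rho\ge C\sqrt m$, then the left side is at least $cn^{-4/5}$ for every estimator.

In this class, learning all the level sets costs nothing in convergence order.

# 5. Proofs

### Proof of Lemma 2.1

We have

$$(\lambda_{j+1}-\lambda_j)\int k_j=J_{\lambda_j}(k_j)-J_{\lambda_{j+1}}(k_j)\ge J_{\lambda_j}(k_{j-1})-J_{\lambda_{j+1}}(k_j).$$

Sum over $j$. ∎

### Proof of Lemma 3.1

Let $\mathcal U_1$ consist of the sos-convex polynomials of degree at most $d$ whose coefficients have absolute sum at most $1/(d2^d)$. Linear optimization over $\mathcal U_1$ is a semidefinite program of polynomial size. A small multiple of $(1+|x|^2)^{d/2}$ is strictly feasible.

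Let $\mathcal U_2$ consist of the averages over $S$ of convex functions $\varphi_S(x_S)$ that satisfy $|\varphi_S(0)|\le1/2$ and are $1/(4d)$-Lipschitz in each coordinate. Linear optimization is a linear program in the values and subgradients at the given points and the origin. A solution extends as a maximum of affine functions.

Take $\mathcal U=\frac12\mathcal U_1+\frac12\mathcal U_2$. The entropy bound follows by discretizing the coefficients in $\mathcal U_1$ and the Lipschitz functions of at most $d$ variables in $\mathcal U_2$.

For the first two forms, write $L=\{p\le0\}$ with $\min p=p(z)=-1$. For $x\notin L$, convexity gives $x'=z+(x-z)/(1+p(x))\in L$. Hence

$$\operatorname{dist}(x,L)\le|x-x'|=p(x)|x'-z|\le2p(x).$$

In the first form, $|p|\le1$ on a ball of radius $r$. Restricting to lines through its center shows that $|p|\le C(d)r^{-d}$ on the unit ball. Restricting to coordinate subspaces of dimension at most $d$ gives the same bound for every coefficient. In the second form, the slopes of the $\varphi_S$ and their values at the origin are at most $\rho/r$.

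For the third form, take $p(x)=\sum_S\operatorname{dist}(x_S,C_S)$ and let $z$ be the center of an inscribed ball of radius $r$. Then $(rx+p(x)z)/(r+p(x))\in L$, so $\operatorname{dist}(x,L)\le3p(x)/r$ on $\Omega$.

In all three cases $(r/(m\rho))^{C(d)}p\in\mathcal U$, which proves the claim. ∎

### Proof of Lemma 3.2

Let $0\ne x\in L_t$, and let $B$ be the ball of radius $|x|/(10m)$ about the origin. For $s\le t$, the map $y\mapsto y+(x-y)/(4m)$ sends $L_s\cap B$ into $L_s\setminus B$ and has Jacobian at least $3/4$. So at least $3/7$ of the volume of $L_s$ lies outside $B$. Integrating over $s\in(0,t)$ and using Markov's inequality gives

$$3\delta/7\le P(B^c)\le2\exp(-|x|/(10m\rho)).\qquad∎$$

### Proof of Theorem 4.1

We use the following result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Suppose that $\log k$ is concave and $G$-Lipschitz on $\Omega$, and can be evaluated. In time polynomial in $m$, $G$ and $1/\delta$, one can sample from the density proportional to $k$ within total variation distance $\delta$, and estimate $\int_\Omega k$ within a factor $1\pm\delta$ with probability at least $1-\delta$.

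*Step 1: parameters and windows.* Put

$$R=\log\frac{2(2/\gamma)^m}{\varepsilon},\qquad \xi=\frac{\gamma\varepsilon^2}{162R},\qquad U=CR,\qquad B=\frac{4mU^2}{\gamma^2\xi}.$$

Choose the constant in $U$ so large that

$$8Be^{R-U}\le\xi.\tag{4}$$

Then $U\le B$, and $B$ and $1/\xi$ are at most $M^C$.

Let $\mathcal V=\{B(u+b):u\in\mathcal U,\ |b|\le1\}$. For $v\in\mathcal V$, define on $\Omega$

$$z_v=v+4B(|x|-1)_+,\qquad k_v=\frac1{1+e^{z_v}},\qquad w_v=k_v(1-k_v),$$

and put $k_v=w_v=0$ outside $\Omega$. On $\Omega$, the function $\log k_v$ is concave and $5B$-Lipschitz, and $|\nabla k_v|\le5Bw_v$. The derivative of $J_\lambda$ at $v$ toward $v'\in\mathcal V$ is

$$D(v')=\int w_v\,(v'-v)\,(\lambda\,dx-dP_n).$$

The functions $k_v$ and $w_v(v'-v)$ are bounded by $B$. In supremum norm they are $CB^2$-Lipschitz in the parameters $(u,b)$ of $v$ and $v'$. Apply Hoeffding's inequality on a net of mesh $c\xi/B^2$, and use the assumed total variation bound. With probability at least $1-\varepsilon/2$, every such function $g$ satisfies

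$$\Big|\int g\,d(P_n-P)\Big|\le\xi.\tag{5}$$

We assume (5) from now on.

*Step 2: the algorithm.* Let $\lambda_j=(1+\varepsilon)^j\varepsilon/\operatorname{vol}(\Omega)$, and start from $v=-B$. By (5), $J_{\lambda_0}(k_{-1})\ge1-2\varepsilon$. At level $\lambda=\lambda_j$, repeat the following step of Frank and Wolfe (1956):

1. Compute an approximation $\tilde D$ with $|\tilde D-D|\le\xi$ on $\mathcal V$.
2. Find $v'$ that maximizes $\tilde D$ to within $\xi$.
3. If $\tilde D(v')\ge2\xi$, replace $v$ by $v+\xi(v'-v)/(110B^2)$. Otherwise put $k_j=k_v$ and end the level.

At the end of a level,

$$D(v')\le4\xi\quad\text{for all }v'\in\mathcal V.\tag{6}$$

Now estimate $J_{\lambda_j}(k_j)$ to within $\xi$. If the estimate is below $3\varepsilon$, put $N=j$ and return the sweep estimator. Otherwise go to the next level.

We check that each step increases $J_\lambda$. Every level starts with $J_\lambda\ge-\varepsilon$, because the previous one ended with positive excess mass. Whenever $J_\lambda\ge-\varepsilon$ we have $\lambda\int k_v\le2$. The function $\kappa(z)=1/(1+e^z)$ satisfies $|\kappa''|\le\kappa$ and $\kappa(z+t)\le e\kappa(z)$ for $|t|\le1$. Since $|v'-v|\le4B$, the second derivative of $J_\lambda$ along the step is at most $16B^2(1+2e)\le110B^2$ in absolute value. A step is taken only if $D(v')\ge\xi$, so it gains at least $\xi^2/(220B^2)$. We therefore have a sweep, with at most $440B^2/\xi^2$ steps per level.

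If $j<N$, then (5) gives

$$P(L_{\lambda_j})\ge\int k_j(f-\lambda_j)\ge3\varepsilon-2\xi\ge\varepsilon .$$

So $L_{\lambda_j}$ fits $\mathcal U$ and contains a ball of radius $\gamma$. Since $\lambda_j\operatorname{vol}(L_{\lambda_j})\le1$, it follows that

$$\lambda_j\operatorname{vol}(\Omega)\le(2/\gamma)^m\le e^R\quad(j<N),\qquad N\le2R/\varepsilon .$$

To compute $\tilde D$, write

$$\lambda\int w_v(v'-v)=\Big(\lambda\int k_v\Big)\,\mathbb E\big[(1-k_v)(v'-v)(Z)\big],$$

where $Z$ has density proportional to $k_v$. Estimate the first factor by the cited result and the second by a Monte Carlo average. By the net argument of step 1, polynomially many draws give the required accuracy for all $v'$ at once. Maximizing $\tilde D$ is then the problem in definition 3.1.

The total time is polynomial, and the total failure probability of these computations can be made at most $\varepsilon/2$. The algorithm is aborted if it exceeds the counts above.

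*Step 3: stationary windows stay inside the level sets.* Fix $j<N$ and write $\lambda,v,z,k,w$ for the objects at the end of that level. We claim that

$$\int k\,(\lambda-f)_+\le81\xi/\gamma.\tag{7}$$

Let $u$ be the function given by definition 3.2 for $L_\lambda$. Put $\Delta=\operatorname{dist}(\cdot,L_\lambda)$ and $v'=Bu-U\in\mathcal V$. By (5) and (6),

$$\int w\,(v'-v)(\lambda-f)\le5\xi,\qquad v'-v=Bu-U-z+4B(|x|-1)_+ .$$

Where $|z|>U$ we have $w\le e^{-U}$. By (4), this region contributes at most $\xi$ in absolute value.

Consider the region $|z|\le U$. On $L_\lambda$, which lies in the unit ball, both $v'-v$ and $\lambda-f$ are nonpositive. Off $L_\lambda$ we have $0<\lambda-f\le\lambda$ and

$$v'-v\ge\gamma B\Delta-2U\ge\tfrac12\gamma B\Delta-2U\,\mathbf 1\{\Delta\le s\},\qquad s=\frac{4U}{\gamma B}.$$

Since $L_\lambda$ is convex and contains a ball of radius $\gamma$, the set $\{\Delta\le s\}$ lies in a dilate of $L_\lambda$ with ratio $1+s/\gamma$. As $ms/\gamma=\xi/U\le1$,

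$$\lambda\operatorname{vol}\{0<\Delta\le s\}\le(1+s/\gamma)^m-1\le2\xi/U.$$

Since $w\le1/4$, the indicator term costs at most $\xi$. Restoring the region $|z|>U$ costs another $\xi$, and we obtain

$$\tfrac12\gamma B\int w\,\Delta\,(\lambda-f)_+\le8\xi,\qquad\text{so}\qquad\int_\Omega|\nabla k|\,\Delta\,(\lambda-f)_+\le80\xi/\gamma.\tag{8}$$

Let $0<t\le\lambda$. The set $L_t$ contains $L_\lambda$, so it has probability at least $\varepsilon$ and is convex. Let $\pi_t$ be the nearest point map onto $L_t$. The Lipschitz field $Y(x)=x-\pi_t(x)$ is the gradient of the convex function $\frac12\operatorname{dist}^2(x,L_t)$. It vanishes on $L_t$ and satisfies $|Y|\le\Delta$. Off $L_t$ its derivative is positive semidefinite and has eigenvalue 1 in the direction $Y$, so $\operatorname{div}Y\ge1$ there almost everywhere.

The function $(k-e^{-U})_+$ vanishes on $\partial\Omega$, where $z\ge2B$. Integrating it by parts against $\operatorname{div}Y$ gives

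$$\int_{\Omega\setminus L_t}k\le\int_{\Omega\setminus L_t}|\nabla k|\,\Delta+e^{-U}\operatorname{vol}(\Omega).$$

Integrate over $t\in(0,\lambda)$, using $(\lambda-f)_+=\int_0^\lambda\mathbf 1\{f<t\}\,dt$. Together with (8) and (4), this proves (7).

*Step 4: the error.* At a point $x$, the levels with $\lambda_j\le(1+\varepsilon)f(x)$ contribute at most $(1+\varepsilon)^2f(x)$ to $\hat f(x)$. The other levels satisfy $\lambda_{j+1}-\lambda_j\le2(\lambda_j-f(x))_+$. By (7),

$$\int(\hat f-f)_+\le3\varepsilon+2N\cdot81\xi/\gamma\le5\varepsilon.$$

Moreover $J_{\lambda_N}(k_{N-1})\le J_{\lambda_N}(k_N)\le4\varepsilon$, so lemma 2.1 gives $\int\hat f\ge1-6\varepsilon$. Now (2) gives $\|\hat f-f\|_1\le16\varepsilon$. ∎

### Proof of Corollary 4.1

For $\delta<1/2$, choose $t$ with $\int\min(f,t)=\delta$ and put $f_0=(f-t)_+/(1-\delta)$. Then $\|f-f_0\|_1\le2\delta$, $f_0\le2f$, and the level sets of $f_0$ are level sets of $f$. By lemma 3.2, $f_0$ vanishes outside the ball of radius $T=10m\rho\log(5/\delta)$.

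A level set with $f_0$-probability at least $\varepsilon$ has width at least $\varepsilon/(2\rho)$ in every direction. By John's ellipsoid theorem, its inradius is at least $\varepsilon/(4m\rho)$. After scaling by $1/T$, lemma 3.1 gives the margin $\gamma=(\varepsilon/(m\rho T))^{C(d)}$.

Since $T$ is only logarithmic in $1/\delta$, the requirement $\delta\le M^{-C}$ holds when $\delta$ is a sufficiently large power, depending on $d$, of $\varepsilon/(m\rho)$. Apply theorem 4.1 to the rescaled $f_0$, and replace $\varepsilon$ by $\varepsilon/17$. ∎

### Proof of Theorem 4.2

Throughout, $\Lambda$ denotes a quantity of the form $(m\rho\log n)^C$, which may change between occurrences.

*Step 1: the algorithm.* Let $h=n^{-1/5}\le1/2$ and $K(r)=\frac{15}{16}(1-r^2)_+^2$. For an ellipsoid $E$ with center $x_E$, choose coordinates $y=A(x-x_E)$ in which $E=\{|y|\le1\}$. Write $s=|y|^m$, $\omega=y/|y|$ and $V=\operatorname{vol}(E)$. Then $dx=V\,ds\,d\sigma(\omega)$, where $\sigma$ is the uniform probability measure on the sphere. Define

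$$k_E=\int_{(s-1)/h}^\infty K(r)\,dr .$$

As in Hovda (2016), the smoothing is done in the volume coordinate $s$. Since $K$ is symmetric, $\int k_E=V$.

For a symmetric matrix $S$ and a vector $b$, move $E$ by replacing $y$ with $y+Sy+b$. The volume becomes $V/\det(I+S)$. With $q(y)=y^TSy+b\cdot y$, the derivative of $J_\lambda(k_E)$ in the direction $(S,b)$ is

$$D(S,b)=\frac mh\int K\Big(\frac{s-1}h\Big)|y|^{m-2}q(y)\,(\lambda\,dx-dP_n).\tag{9}$$

The part that comes from $\lambda\,dx$ equals $\lambda V\operatorname{tr}S$. We use the Euclidean norm $|(S,b)|$ of the entries.

If $J_\lambda(k_E)>0$, then $\lambda V\le1$. On $|(S,b)|\le1/(4m)$, the gradient of the excess mass is then at most $Cm/h$ and its Hessian is at most $G=Cm^2/h^2$. Take the constant in $G$ large enough that a step equal to the gradient divided by $G$ stays in this region. While the gradient has norm at least $1/n$, each such step gains at least $1/(2Gn^2)$. So the norm falls below $1/n$ within $2Gn^2$ steps.

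By lemma 3.2 with $\delta=1$, a mode of $f$ has norm at most $17m\rho$. By (3), $f\ge\frac12\max f$ on a ball of radius $(m\rho)^{-C}$ around it. Hence $\max f\le\lambda^*:=(m\rho)^{Cm}$.

Let $T=3\rho\log n$, and let $E_{-1}$ be the ball of radius $2T$ about the origin. Put $\lambda_j=(1+1/n)^j/(n\operatorname{vol}(E_{-1}))$. If $J_{\lambda_j}(k_{E_{j-1}})\le0$ or $\lambda_j\ge\lambda^*$, put $N=j$ and stop. Otherwise obtain $E_j$ from $E_{j-1}$ by the gradient steps above. Return

$$\hat f=\sum_{j<N}(\lambda_{j+1}-\lambda_j)\mathbf 1_{E_j}.$$

This has the same integral as the sweep estimator. We have $\log(\lambda_N/\lambda_0)\le\Lambda$ and $N\le n\Lambda$. So the time is polynomial, and $\int\hat f\le\Lambda$ for every sample.

Put $E_\lambda=E_j$ for $\lambda_j\le\lambda<\lambda_{j+1}$ and $0\le j<N$. Put $E_\lambda=\emptyset$ for all other $\lambda$. Whenever $E=E_\lambda$ is nonempty,

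$$\lambda V\le2,\qquad |D(S,b)|\le(2m/n)\,|(S,b)|.\tag{10}$$

*Step 2: the good event.* The intersections of three sets defined by quadratic inequalities form a class of VC dimension $O(m^2)$. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, theorem 5.1) shows that, with probability at least $1-1/n$, all such sets $Q$ satisfy

$$|P_n(Q)-P(Q)|\le\sqrt{\nu P(Q)}+\nu,\qquad\nu=Cm^2n^{-1}\log n.\tag{11}$$

By (3), $\max_i|X_i|\le T$ with probability at least $1-2/n^2$. The failure of these events contributes at most $\Lambda/n$ to the risk, so we assume both.

Then $J_{\lambda_0}(k_{E_{-1}})=1-1/n$. Each $k_E$ is a mixture of indicators of ellipsoids, so (11) gives $J_\lambda(k_E)\le\sqrt\nu+\nu$ for $\lambda\ge\lambda^*$. Lemma 2.1 yields

$$1-\int\hat f\le\Lambda n^{-1/2}.\tag{12}$$

*Step 3: the size of the ellipsoids.* In steps 3 to 5, fix $\lambda$ and $E=E_\lambda$ with $\lambda V\ge C_0m^2/n$, where $C_0$ is a large constant. Write

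$$|x|^2-T^2=y^TS_0y+b\cdot y+p_0,\qquad S_0=(A^{-1})^TA^{-1},\quad p_0=|x_E|^2-T^2.$$

Take $S=S_0+p_0(1\pm h)^{-2/m}I$, where the sign is that of $p_0$. On the shell $|s-1|\le h$ we have $q\le|x|^2-T^2$, so $q\le0$ at the observations in the shell. By (9),

$$D(S,b)\ge\lambda V\operatorname{tr}S\ge\lambda V\big(\operatorname{tr}S_0+\tfrac m2|x_E|^2-2mT^2\big).$$

Also $|(S,b)|\le C\sqrt m\,(\operatorname{tr}S_0+|x_E|^2+T^2)$. Comparing with (10) gives $\operatorname{tr}S_0+|x_E|^2\le CmT^2$. Hence $|x|\le\Lambda$ on $\{s\le3/2\}$.

*Step 4: a population form of stationarity.* Write $\|q\|$ for the maximum of $|q|$ on the sphere $|y|=1$. We claim that every polynomial $q$ of degree at most two satisfies

$$V\Big|\int_{\partial E}q\,(\lambda-f)\,d\sigma\Big|\le\theta\|q\|,\qquad\theta=\Lambda n^{-2/5}.\tag{13}$$

On the sphere, $q$ agrees with some $y^TSy+b\cdot y$, so we may assume that it has this form. Separating even and odd parts shows that $\|S\|_{op}$ and $|b|$ are at most $\|q\|$.

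Let $\pi(s)=V\int f\,d\sigma$ be the density of $s$ under $P$. For $1/2\le s\le3/2$, the divergence theorem, (3) and step 3 give

$$ms\,\pi(s)=\int_{|y|^m\le s}\big(mf+(x-x_E)\cdot\nabla f\big)\,dx\le\Lambda .$$

In particular, the shell has probability at most $\Lambda h$.

The radial factor $K((s-1)/h)|y|^{m-2}$ has total variation at most $C$, and $|q|\le4\|q\|$ on the shell. Write both as integrals of indicators, and apply (11) to the resulting subsets of the shell. This shows that replacing $P_n$ by $P$ changes (9) by at most

$$\frac{Cm}{h}\big(\sqrt{\nu\Lambda h}+\nu\big)\|q\|\le\Lambda n^{-2/5}\|q\|.$$

After the replacement, (9) equals $m\int K(r)F(1+hr)\,dr$, where

$$F(s)=V\int\big(s\,\omega^TS\omega+s^{1-1/m}b\cdot\omega\big)\big(\lambda-f(x_E+s^{1/m}A^{-1}\omega)\big)\,d\sigma(\omega).$$

By (3) and step 3, $|F''(s)|\le\Lambda\|q\|(\lambda V+\pi(s))\le\Lambda\|q\|$. Since $K$ is symmetric, $\int K(r)F(1+hr)\,dr$ differs from $F(1)$ by at most $\Lambda h^2\|q\|$. The left side of (13) is $|F(1)|$, so (10) proves the claim. We enlarge $\theta$ so that $\theta\ge C_0m^2/n$.

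*Step 5: comparison with a true level set.* The polynomials of degree at most two, restricted to the sphere, form a rotation invariant space of dimension $m_2\le(m+1)^2$. Its reproducing kernel equals $m_2$ on the diagonal. So $\|q\|^2\le m_2\int q^2d\sigma$, and therefore

$$\|q\|\le m_2\int|q|\,d\sigma.\tag{14}$$

Put $\beta=3m_2\theta$, and assume that $t=\lambda-\beta/V$ is positive. We first show that

$$\sigma(L_t\cap\partial E)>1/(2m_2).\tag{15}$$

Choose a quadratic $q$ with $L_\lambda=\{q\le0\}$, or $q=1$ if $\lambda\ge\max f$. Then $q(\lambda-f)\ge0$ everywhere. If $\|q\|=0$, then $\partial E\subset L_\lambda$ and (15) holds. Otherwise, suppose that (15) fails. By (14), the integral of $|q|$ over $\partial E\setminus L_t$ is at least $\|q\|/(2m_2)$. On that set $\lambda-f>\beta/V$. So (13) gives $\beta\le2m_2\theta$, a contradiction.

We now work in the coordinates $y$. A slab of width $r$ has $\sigma$-measure at most $C\sqrt{mr}$. By (15) and John's theorem, $L_t\cap E$ contains a ball of radius $1/\Lambda$. In particular, $L_t$ is an ellipsoid.

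From here on, let $q$ be the convex quadratic with $L_t=\{q\le0\}$ and $\min_Eq=-1$, the minimum being attained at $z$. Since $|q|\le1$ on the small ball, the coefficients of $q$ are at most $\Lambda$. Fix $\Lambda_1$ such that $|\nabla q|\le\Lambda_1$ and $|q|\le\Lambda_1/m$ on $|y|\le2$.

From $\omega\in\partial E$, draw the radial segment of length $|q(\omega)|/\Lambda_1\le1/m$. Draw it inward if $q(\omega)>0$ and outward if $q(\omega)<0$. Its interior lies in the symmetric difference $E\triangle L_t$. Integrating in polar coordinates and using (14) and $\|q\|\le\Lambda$, we get

$$V\|q\|\le\Lambda\min\{V,\operatorname{vol}(E\triangle L_t)\}.\tag{16}$$

Next parametrize $E$ by $z+r(\omega-z)$ with $0\le r\le1$. The volume element is $mVr^{m-1}(1-z\cdot\omega)\,dr\,d\sigma\le2mV\,dr\,d\sigma$. Since $q$ is convex, the values of $r$ that give points outside $L_t$ have measure at most $q(\omega)_+$. Since $f$ has convex level sets and $f(z)\ge t$, we have $(t-f)_+\le(t-f(\omega))_+$ on the segment. Using $q(t-f)\ge0$ and then (13),

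$$\int_E(t-f)_+\le2mV\int_{\partial E}q\,(t-f)\,d\sigma\le2m(\theta+\beta)\|q\|.$$

Combine this with (16) and Markov's inequality. There is $\beta'=\Lambda n^{-2/5}>\beta$, the same for all levels, with the following property. If $t'=\lambda-\beta'/V>0$, then

$$\operatorname{vol}(E\setminus L_{t'})\le\tfrac1{10}\min\{V,\operatorname{vol}(E\triangle L_t)\}.\tag{17}$$

The condition $t'>0$ implies all the lower bounds on $\lambda V$ that were assumed above.

*Step 6: summation over the levels.* Put $\ell(\lambda)=\operatorname{vol}(L_\lambda)$, with $\ell=\infty$ on $(-\infty,0]$, and

$$W=\int_0^\infty\operatorname{vol}(E_\lambda\triangle L_\lambda)\,d\lambda,\qquad W_+=\int_0^\infty\operatorname{vol}(E_\lambda\setminus L_\lambda)\,d\lambda .$$

Then

$$\|\hat f-f\|_1\le W=2W_++1-\int\hat f<\infty.\tag{18}$$

The levels with $\lambda V\le\beta'$ contribute at most $\beta'\log(\lambda_N/\lambda_0)$ to $W_+$. At a level with $\ell(\lambda)\ge11V$, we have $\operatorname{vol}(E\setminus L_\lambda)\le V\le\frac1{10}\operatorname{vol}(E\triangle L_\lambda)$. At every remaining level, (17) and the inclusions $L_\lambda\subset L_t\subset L_{t'}$ give

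$$\operatorname{vol}(E\setminus L_\lambda)\le\tfrac1{10}\operatorname{vol}(E\triangle L_\lambda)+2\min\{V,\ell(t')-\ell(\lambda)\}.$$

Group the remaining levels by the integer $i$ with $2^i\le V<2^{i+1}$. Since $1/n\le\lambda V\le2$, there are at most $\Lambda$ groups. Let $\ell_i=\min(\ell,24\cdot2^i)$. In group $i$ we have $\ell(\lambda)<22\cdot2^i$, so

$$\min\{V,\ell(t')-\ell(\lambda)\}\le\ell_i(\lambda-2^{-i}\beta')-\ell_i(\lambda).$$

The function $\ell_i$ decreases from $24\cdot2^i$ to zero. The right side is therefore nonnegative and integrates over the real line to $24\beta'$. Hence $W_+\le W/10+\Lambda\beta'$. With (12) and (18) we get $W\le\Lambda n^{-2/5}$, which proves the upper bound.

*Step 7: the lower bound.* This is the usual univariate construction. Let $\phi$ be the standard normal density on $\mathbb R^m$, and let $g$ be the density of $|X|$ under $\phi$. On $I=[\sqrt m,\sqrt m+1]$, the functions $g$ and $1/g$ and their first two derivatives are bounded by absolute constants.

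Split $I$ into intervals $[r_j,r_j+b]$ of length $b=1/\lceil n^{1/5}\rceil$. Fix a nonzero smooth $\psi$ supported in $(0,1)$ with integral zero. For signs $\tau_j=\pm1$, put

$$f_\tau(x)=\phi(x)\Big(1+\frac{cb^2}{g(|x|)}\sum_j\tau_j\,\psi\Big(\frac{|x|-r_j}{b}\Big)\Big).$$

For small $c$ these are radially decreasing densities, and they satisfy (3) when $\rho\ge C\sqrt m$. Changing one sign changes $f_\tau$ by a constant times $b^3$ in $L^1$, on a shell that belongs to that sign alone. The $\chi^2$ divergence between the two densities is at most $Cb^5\le C/n$. There are $1/b$ signs, so Assouad's lemma (Tsybakov, 2009, theorem 2.12) gives $\max_\tau\mathbb E\|\hat f-f_\tau\|_1\ge cb^2$ for every estimator. Jensen's inequality completes the proof. ∎

# 6. Conclusion

For structured convex level sets, under tail and marginal bounds, knowing the type of the level sets is enough to estimate a density with polynomial sample size and computing time. For smooth densities with ellipsoidal level sets and exponential tails, the univariate order 4/5 is retained up to logarithms.

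The results have limits. The polynomial exponents have not been optimized, and the optimal order is proved only in the setting of theorem 4.2. Among the generalized balls of Hovda (2016), we do not cover exponents below one, or unknown rotations together with exponents that are not even integers.
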